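# The Optimal Total Regret of Matching Bandits with Collision: an $M^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matching bandit problem with collision of Zhang, Wang and Fang. Here $M$ agents compete for $K$ arms, any two means of an agent differ by at least $\Delta$, and the regret against the optimal stable matching is summed over the agents. Their algorithm has regret $O(MK\log T/\Delta^2)$. We determine the best possible coefficient of $\log T$, up to a universal constant, for every profile of arm preferences. For independent rewards in $[0,1]$, $\Delta\le 1/(20K)$ and sufficiently large $T$, the minimax regret is

$$\Theta\left(\left(\frac{M^{3/2}+M\log K}{\Delta}+\frac{L}{\Delta^2}\right)\log T\right),$$

where $L$ counts the agents who cannot hear from everyone through collisions, even with relays. The main point is the exponent $3/2$. We prove that this term is unavoidable under every profile, even for a central planner, and we attain the whole bound with collision feedback alone.

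## 1 Introduction

In a two-sided market with unknown utilities, one participant's exploration can displace another. Zhang, Wang and Fang [1] showed that such collisions also carry messages, and used them to obtain logarithmic regret with their ML-ETC algorithm. We ask *how small the coefficient of $\log T$ can be, as a function of the market size and of the arms' preferences.*

We use the model of [1]. There are $M$ agents and $K$ arms, with $2\le M\le K$. Arm $k$ has a strict order $\succ_k$ on the agents, and these orders form the *profile*. At each of $T$ steps every agent pulls an arm. Each pulled arm is matched to its favorite among the agents pulling it. A matched pair $(i,k)$ yields a reward in $[0,1]$ from a fixed distribution with mean $u_{ik}$, independently across pairs and steps. The other agents collide and receive zero. An agent knows $M,K,T$ and observes only her own rewards and collision indicators. An instance has *gap at least $\Delta$* if $|u_{ik}-u_{ik'}|\ge\Delta$ for all $i$ and all $k\ne k'$.

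A matching is stable if no agent and arm prefer each other to their partners, where being unmatched is worst. Let $\mu^*$ be the agent-optimal stable matching. The Gale–Shapley algorithm (GS), with agents proposing, returns $\mu^*$ whatever the order of proposals [13]. Write $W_u(m)=\sum_{e\in m}u_e$ for the welfare of a matching $m$, and $m_t$ for the matching realized at step $t$. The regret of [1] is

$$Reg(T)=\mathbb E\sum_{t=1}^T\big(W_u(\mu^*)-W_u(m_t)\big).$$

The *communication graph* of [1] has an edge $i\to j$ when some arm prefers $i$ to $j$. Any two agents are joined by an edge. Hence the strongly connected components can be listed as $S_1,\dots,S_P$ so that every arm prefers earlier components to later ones. We call them *layers*. Unlike [1], we do not recompute them when arms are taken. Running GS one layer at a time shows that $\mu^*$ gives each layer its optimal stable matching on the arms left by earlier layers. Put

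$$L=M-|S_P|,\qquad \Phi=\frac{M^{3/2}+M\log K}{\Delta}+\frac{L}{\Delta^2}.$$

Table 1. Coefficient of $\log T$ in the total regret. Per-agent bounds are summed over agents.

| Result | Model | Coefficient |
|---|---|---|
| ML-ETC [1] | any profile, collisions only | $O(MK/\Delta^2)$ |
| Kong and Li [3] | any profile, matches observed | $O(MK/\Delta^2)$ |
| Kong, Wang and Li [4] | any profile, matches observed | $O(M^3/\Delta^2+MK/\Delta)$ |
| Wang and Li [5] | globally ranked agents | $O(M^2/\Delta^2+MK/\Delta)$ |
| Theorem 1 | every profile, collisions only, $\Delta\le1/(20K)$ | $\Omega(\Phi)$ |
| Theorem 2 | every profile, collisions only | $O(\Phi)$ |

### 1.1 Our Main Contribution

We prove matching bounds of order $\Phi\log T$, for $\Delta\le1/(20K)$ and $T$ large in terms of $M,K,\Delta$. Two terms of $\Phi$ have familiar sources. The term $M\log K/\Delta$ is the cost of $M$ separate bandit problems. The term $L/\Delta^2$ is the exploration externality of [6], caused here by agents who cannot hear from those they displace. Our main work is on the term $M^{3/2}/\Delta$.

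For the lower bound, we find in every profile $\Theta(M)$ near-ties such that reversing any *two* of them brings a different new pair into the stable matching. A learner must check either the near-ties or the $\Theta(M^2)$ new pairs. Balancing these two costs gives the exponent $3/2$.

For the upper bound, we show that this trade-off is the worst possible. Alternatives of nearly equal welfare are excluded by checking one preference each. All the others are excluded together by estimating their welfare.

Total regret permits an unstable matching whose welfare is at least that of $\mu^*$, and our algorithm uses this freedom. Section 4 shows that the optimal order is $M\log T/\Delta^2$ if convergence to $\mu^*$ is required.

### 1.2 Related Work

The regret analysis of matching bandits goes back to Liu, Mania and Jordan [2]. One line of work improves the upper bounds [1, 3, 4, 5]. The bounds in [3, 4, 5] hold for each agent and at every horizon. Ours concern the sum and large horizons.

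A second line proves lower bounds. Sankararaman, Basu and Sankararaman [6] obtain $\Omega(M\log T/\Delta^2)$ for one agent under a global ranking. Basu [7] bounds the number of unstable steps. Xu et al. [8] find the exact instance-wise optimum of weighted regret sums in centralized, globally ranked markets where agents have distinct favorite arms. These bounds assume that every agent's regret, or the number of unstable steps, is small. They therefore do not cover all algorithms with small total regret.

Combinatorial semi-bandit algorithms [9, 10] can learn a maximum-welfare matching. Their logarithmic bounds depend on welfare gaps between matchings, which can be arbitrarily small for fixed $\Delta$.

We borrow several tools. The communication protocol is from [1]. The scheme of estimating, testing and falling back follows Graves and Lai [16] and Lattimore and Szepesvári [11]. The design argument in Lemma 6 is of Kiefer–Wolfowitz type [12]. Lemma 4 uses the improvement cycles of Erdil and Ergin [14]. Lemma 5 adapts the classical opposition of interests between two stable matchings [13].

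## 2 The Lower Bound

### 2.1 Brief Introduction

Fix a profile and $\Delta\le1/(20K)$. The algorithm may know both, and the agents may share randomness. All instances in this section are Bernoulli with means in $[1/4,3/4]$. Arms are labeled $1,\dots,K$. Unless specified otherwise, a pair $(i,k)$ has the *default* mean $1/4+k\Delta\le0.3$. Let $N_e$ be the expected number of steps at which the pair $e$ is matched under the instance $u$.

**Lemma 1.** *Let $E$ be a property of the pulls at one step. Suppose that, in expectation, $E$ holds at no more than $\sqrt T/\Delta$ steps under $u$ and fails at no more than $\sqrt T/\Delta$ steps under $v$. Then, for $T$ large in terms of $\Delta$,*

$$\sum_eN_e(u_e-v_e)^2\ge\frac{\log T}{16}.$$

*This holds even for a central planner. If the algorithm is decentralized and $E$ depends only on agents outside $S_P$, the sum can be restricted to the pairs of those agents.*

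*Proof.* Let $A$ be the event that $E$ holds at $T/2$ or more steps. Markov's inequality gives $\Pr_u(A)+\Pr_v(A^c)\le4/(\Delta\sqrt T)$. By the Bretagnolle–Huber inequality [15], this sum is at least $\frac12e^{-D}$, where $D$ is the divergence of the law of the history under $u$ from its law under $v$. So $D\ge\frac13\log T$ for large $T$. The chain rule gives

$$D=\sum_eN_e\,\mathrm{kl}(u_e,v_e)\le\frac{16}3\sum_eN_e(u_e-v_e)^2.$$

For the last claim, agents outside $S_P$ are never blocked by $S_P$. Their joint history, including the random seeds, is that of a market without $S_P$. Apply the same argument to this history. □

We say that $E$ *separates* $u$ from $v$ if three conditions hold:

- Every matching has nonnegative regret under both instances.
- A step with $E$ has regret at least $\Delta$ under $u$.
- A step without $E$ has regret at least $\Delta$ under $v$.

In that case Lemma 1 applies to every algorithm with $Reg(T)\le\sqrt T$ on both instances. The first condition is the demanding one, since the stable matching must maximize welfare in both.

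### 2.2 A Pattern Contained in Every Profile

Suppose $M\ge9$ and put $n=\lfloor M/3\rfloor-1$, so that $n\ge\max(2,M/6)$.

**Lemma 2.** *There are distinct agents $w_0$ and $x_g,y_g,w_g$, and distinct arms $c_0$ and $a_g,b_g,c_g$, for $1\le g\le n$, such that*

$$x_g\succ_{a_g}w_g,\qquad x_g\succ_{b_g}y_g,\qquad w_g\succ_{c_g}w_0,\qquad w_l\succ_{c_l}y_g\quad(1\le l<g).$$

*Proof.* Take any three agents and two arms. We can name one agent *senior* and the others *juniors*, so that the senior beats one junior on the first arm and the other junior on the second. If the arms rank different agents last, those two are the juniors. If they rank the same agent last, the first arm's favorite is the senior.

Form $n+1$ disjoint groups of three agents and two arms, and take $n$ further arms $c_1,\dots,c_n$. For $g=1,\dots,n$ in turn, let $w_g$ be the favorite of $c_g$ among the juniors of the groups not yet used. In her group, let $x_g$ be the senior and $y_g$ the other junior. Name its arms $a_g,b_g$ so that the first two relations hold.

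One group remains. Let $w_0$ be one of its juniors and $c_0$ one of its arms. The last two relations follow from the choice of each $w_g$. □

### 2.3 The Hard Instances

Let $r$ be the least odd integer with $r\ge\sqrt n$, and put $\theta=r\Delta$. Then $r\le3\sqrt n$ and $r\le n+1\le K/3$. Assign prices

$$\pi(c_l)=2l\Delta,\qquad\pi(a_g)=2(n+1)\Delta,\qquad\pi(b_g)=2(n+1)\Delta+\theta,$$

and give all other arms price zero. Every price is at most $K\Delta\le1/20$. The non-default means of the instance $u$ are as follows.

| Agent | Arm | Mean |
|---|---|---|
| $x_g$ | $a_g$ | $1/2+\Delta$ |
| $x_g$ | $b_g$ | $1/2$ |
| $y_g$ | $b_g$ | $1/2+\pi(b_g)$ |
| $y_g$ | $c_l$, for $0\le l<g$ | $1/2+\pi(c_l)-\theta$ |
| $w_g$, for $g\ge1$ | $k\in\{a_g,c_g\}$ | $1/2+\pi(k)$ |
| $w_0$ | $c_l$, for $0\le l\le n$ | $1/2+\pi(c_l)$ |
| any other agent | a private arm outside the pattern | $1/2$ |

For $1\le l<g\le n$, obtain $v^{lg}$ from $u$ by raising the means of $(x_l,b_l)$ and $(x_g,b_g)$ by $2\Delta$, and the mean of $(y_g,c_l)$ by $5\theta$.

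All non-default means lie in $[0.45,0.6]$, and all these instances have gap at least $\Delta$. To see this for $y_g$, note that her non-default means in $u$ differ from $1/2$ by distinct odd multiples of $\Delta$. The raised mean differs from $1/2$ by an even multiple.

**Lemma 3.** *The property "$(y_g,c_l)$ is matched" separates $u$ from $v^{lg}$. Moreover, under $u$,*

$$Reg(T)\ge\theta\Big(\sum_gN_{x_gb_g}+\sum_{1\le l<g\le n}N_{y_gc_l}\Big).\tag{1}$$

*Proof.* **Stable matchings.** Run GS, starting with the $x$'s and the agents outside the pattern. Their favorite arms are distinct.

Under $u$, each $x_h$ takes $a_h$ and each $y_h$ takes $b_h$. For $h\ge1$, agent $w_h$ is rejected by $a_h$ and takes $c_h$. Finally $w_0$ is rejected by $c_n,\dots,c_1$ and takes $c_0$. Call this matching $\mu$.

Under $v^{lg}$, for $h\in\{l,g\}$, agent $x_h$ takes $b_h$ and $w_h$ takes $a_h$. The other triples behave as before. The arms $c_g,c_l,c_0$ are still free. By Lemma 2, the last three agents are rejected at every occupied arm they try, so $w_0$ takes $c_g$, then $y_g$ takes $c_l$, and then $y_l$ takes $c_0$. Call this matching $\nu$.

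**Welfare under $u$.** Put $q_i=u_{i\mu(i)}-\pi(\mu(i))\ge0.45$, and define the slack $\sigma_{ik}=q_i+\pi(k)-u_{ik}$. Since $\mu$ covers every arm of positive price, every partial matching $m$ satisfies

$$W_u(\mu)-W_u(m)=\sum_{e\in m}\sigma_e+\sum_{i\text{ unmatched}}q_i+\sum_{k\text{ unmatched}}\pi(k).\tag{2}$$

The slack is $\theta+\Delta$ on each $(x_h,b_h)$, and $\theta$ on each non-default pair $(y_h,c_{h'})$. It is zero on the remaining non-default pairs. On default pairs it is at least $0.15>4\theta$. Thus $\mu$ maximizes welfare, a step that matches $(y_g,c_l)$ costs at least $\theta$, and (1) holds.

**Welfare under $v^{lg}$.** Identity (2) holds with the same $q$ and $\pi$, and three slacks change. The pairs $(x_l,b_l)$ and $(x_g,b_g)$ now have slack $\theta-\Delta\ge0$. The pair $(y_g,c_l)$ has slack $-4\theta$. At $m=\nu$, the right side of (2) equals

$$2(\theta-\Delta)-4\theta+\theta=-\theta-2\Delta.$$

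The right side is nonnegative unless $m$ contains $(y_g,c_l)$ and matches every agent by a non-default pair. In that case the pattern's agents fill the pattern's arms, so $b_g$ is taken by $x_g$. Also $w_l$ must take $a_l$. This forces $x_l$ onto $b_l$, and hence $y_l$ onto some $c_h$. The right side is therefore at least $-\theta-2\Delta$.

So $\nu$ maximizes welfare, and every matching without $(y_g,c_l)$ has regret at least $\theta+2\Delta$. □

### 2.4 Regret Analysis

**Theorem 1.** *There is a universal $c>0$ with the following property. For every profile and every $0<\Delta\le1/(20K)$, there is a finite set of instances with gap at least $\Delta$ such that, for $T\ge T_0(M,K,\Delta)$, every decentralized algorithm has*

$$Reg(T)\ge c\,\Phi\log T$$

*on one of them. For a central planner, the same holds with the term $L/\Delta^2$ removed.*

*Proof.* The set consists of the instances in (a)–(d) below. We may assume $Reg(T)\le\sqrt T$ on all of them, since otherwise the claim holds for large $T$.

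**(a) The term $M^{3/2}/\Delta$.** Let $M\ge9$. By Lemmas 1 and 3, for all $1\le l<g\le n$,

$$4\Delta^2(N_{x_lb_l}+N_{x_gb_g})+25\theta^2N_{y_gc_l}\ge\frac{\log T}{16}.$$

Sum these $\binom n2$ inequalities. Each $N_{x_gb_g}$ receives the coefficient $4(n-1)\Delta^2\le25\theta^2$. With (1), we get

$$Reg(T)\ge\frac{n(n-1)}{800\,\theta}\log T\ge\frac{n^{3/2}}{4800\,\Delta}\log T.$$

In the remaining constructions $u_{ii}=1/2$ for every agent $i$. In each instance the agents have distinct favorite arms. So the favorites form the optimal stable matching, and no agent ever has negative regret.

**(b) The term $M\log K/\Delta$.** Set $u_{i,M+j}=1/2-j\Delta$ for $1\le j\le K-M$. For each such pair, let $v$ raise its mean to $1/2+\Delta$. The property that this pair is matched separates $u$ from $v$. Hence $(j+1)^2\Delta^2N_{i,M+j}\ge\frac1{16}\log T$, and

$$Reg(T)\ge\sum_{i,j}j\Delta N_{i,M+j}\ge\frac{M\log(K-M+1)}{64\Delta}\log T.$$

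**(c) Small markets.** Set $u_{12}=u_{21}=1/2-\Delta$, and let $v$ raise both means by $2\Delta$. The property that $(1,2)$ is matched separates $u$ from $v$. So $Reg(T)\ge\Delta(N_{12}+N_{21})\ge\log T/(64\Delta)$.

**(d) The term $L/\Delta^2$.** Label the agents outside $S_P$ as $1,\dots,L$, and set $u_{iM}=1/2-\Delta$ for $i\le L$. For each such $i$, let $v$ raise this mean by $2\Delta$ and exchange the means of agent $M$ on arms $i$ and $M$.

The property "agent $i$ pulls arm $M$" separates $u$ from $v$. By the last part of Lemma 1, the change to agent $M$ does not enter the sum. So $4\Delta^2N_{iM}\ge\frac1{16}\log T$. Under $u$, agent $M$ loses at least $1/5$ whenever another agent is matched to arm $M$. Hence $Reg(T)\ge L\log T/(320\Delta^2)$.

Parts (a) and (c) give the term $M^{3/2}/\Delta$ for all $M$. Part (b) gives $M\log K/\Delta$ when $K\ge2M$, and otherwise $\log K=O(\sqrt M)$. The largest of the four bounds is therefore $\Omega(\Phi\log T)$. Only (d) used decentralization. □

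## 3 The ML-CTC Algorithm

### 3.1 Brief Introduction

Multi-Layer Certify Then Commit (ML-CTC) has four phases. In *initialization*, the agents compute a provisional matching from rough estimates. In *certification*, each layer tests its part of that matching. A failed test triggers *fallback*, and *exploitation* follows.

Each layer before the last certifies that its part is exactly the optimal stable matching. The last layer hears from everyone and can displace nobody outside itself. It certifies only that its welfare is at least the stable welfare, which is cheaper.

### 3.2 Communication Protocol

As in [1], the agents obtain distinct indices in $M$ steps by competing for arm 1, with each winner leaving it. In the procedure $com(i,j,k,s)$, agent $j$ keeps pulling $k$, agent $i$ pulls $k$ exactly at the ones of the string $s$, and everyone else avoids $k$. Agent $j$ observes $s$ if $i\succ_kj$, and only zeros otherwise. Every string starts with a one, so she can tell the cases apart.

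One sweep over all triples $(i,j,k)$ tells each agent who beats her on each arm. A *broadcast* consists of $M$ sweeps in which agents forward all messages they know, in a fixed-length table. It gives each agent the messages of her own and all earlier layers. For messages of $b$ bits it takes $O_{M,K}(b)$ steps.

By broadcasting the results of the first sweep, each agent learns her own and all earlier layers, the arms' preferences among their members, and whether her layer is last. Members of a layer thus hold the same information. They resolve all choices by a fixed rule.

### 3.3 Certificates

Fix a set $S$ of $s$ agents and a set $B$ of at least $s$ arms. Matchings in this subsection assign all of $S$ into $B$. Let $\rho$ be a real matrix whose entries within each row differ by at least $\gamma>0$, and let $\mu$ be its optimal stable matching. For $e=(i,k)\notin\mu$, put $d_e=\rho_{i\mu(i)}-\rho_{ik}$.

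A *plan* is a family of matchings with nonnegative weights. Let $\omega_e$ be the total weight of its matchings that contain $e$. A matrix $v$ with no ties in any row is *close* to $\rho$ if

$$v=\rho\text{ on }\mu\qquad\text{and}\qquad\sum_{e\notin\mu}\omega_e(v_e-\rho_e)^2<1.$$

**Lemma 4.** *If $\omega_e\ge1/d_e^2$ for all $e\notin\mu$, then $\mu$ is the optimal stable matching of every close $v$.*

*Proof.* Say that $i$ *desires* $k$ if she prefers it to $\mu(i)$. Since $|v_e-\rho_e|<|d_e|$, this relation is the same under $v$ and $\rho$. So $\mu$ is stable under $v$.

Suppose the optimal stable matching $\nu$ of $v$ differs from $\mu$ on a nonempty set $D$ of agents. Each $i\in D$ desires $\nu(i)$, so that arm is occupied in $\mu$. Hence $\nu(D)=\mu(D)$. For $k\in\mu(D)$, let $t(k)$ be the favorite of $k$ among the agents who desire it. Then $t(k)\in D$, because otherwise $(t(k),k)$ blocks $\nu$.

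The map $k\mapsto\mu(t(k))$ on $\mu(D)$ therefore has a cycle. Give each arm $k$ on this cycle to $t(k)$. Under $\rho$, the agents who move are better off. Every arm is still held by an agent it prefers to all others who desire it, so the result is stable under $\rho$. This contradicts the optimality of $\mu$. □

A *move* is a matching that differs from $\mu$ along one alternating cycle or path. We identify it with its set $C$ of new pairs, and its cost is $d(C)=\sum_{e\in C}d_e$. The difference between any matching and $\mu$ splits into disjoint moves.

Call a pair outside $\mu$ *outer* if its arm is free in $\mu$, and *inner* otherwise. There are $s(s-1)$ inner pairs. A move contains at most one outer pair.

**Lemma 5.** *Suppose $\mu$ maximizes $W_\rho$. Let $\nu$ be stable under a matrix $v$ without ties, and let $C$ be one of its moves. If some agent of $C$ prefers $\nu$ under $v$, then some agent of $C$ prefers $\nu$ under $v$ but prefers $\mu$ under $\rho$.*

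*Proof.* Let $Q\neq\emptyset$ be the set of agents of $C$ who prefer $\nu$ under $v$. Suppose they all prefer $\nu$ under $\rho$ too.

Take $i\in Q$ and let $k=\nu(i)$. Since $\mu$ is stable under $\rho$, arm $k$ is held in $\mu$ by some $i'\succ_ki$. This agent belongs to $C$. Since $\nu$ is stable under $v$, she prefers $\nu(i')$ to $k$ under $v$. Thus $i'\in Q$.

The injective map $i\mapsto i'$ therefore permutes $Q$. Moving only the agents of $Q$ to their arms in $\nu$ gives a matching with larger $W_\rho$, a contradiction. □

**Lemma 6.** *Suppose $\mu$ maximizes $W_\rho$. There is a plan of moves, with weights $\alpha_C$, such that*

$$\sum_C\alpha_Cd(C)\le\frac{4\big(s^{3/2}+s(1+\log K)\big)}{\gamma},\qquad\sum_C\alpha_C\le\frac{6K}{\gamma^2},$$

*and $W_v(\nu)\le W_v(\mu)$ whenever $v$ is close to $\rho$ and $\nu$ is stable under $v$.*

*Proof.* Put $\theta=\gamma\sqrt s$. Every $e\notin\mu$ lies in a move. Let $C_e$ be a cheapest such move, and let $d_e^*=d(C_e)\ge0$. The plan is the sum of three parts.

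**Part 1: preferences that are cheap to check.** For each $e$ with $d_e>0$ and $d_e^*\le\theta$, put weight $1/d_e^2$ on $C_e$. For one agent, the $j$-th smallest positive $d_e$ is at least $j\gamma$. So the total weight is at most $2s/\gamma^2$. The cost is at most $2s\theta/\gamma^2=2s^{3/2}/\gamma$.

**Part 2: outer pairs.** For each outer $e$, put weight $2/\max(d_e^*,\theta)^2$ on $C_e$. The total weight is at most $2sK/\theta^2=2K/\gamma^2$.

For free arms $k,k'$, replacing $(i,k)$ by $(i,k')$ is a bijection between the moves containing these pairs. It changes every cost by $\rho_{ik}-\rho_{ik'}$. So for one agent the values $d_e^*$ of the outer pairs are nonnegative and at least $\gamma$ apart. The $j$-th smallest satisfies $\max(d_e^*,\theta)\ge j\gamma/2$. The cost of this part is thus at most $4s(1+\log K)/\gamma$.

**Part 3: inner pairs.** This part is empty if $s=1$. Otherwise let $h(C)=\max(d(C),\theta)$, and choose weights $\beta_C\ge0$ to maximize

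$$\sum_{e\text{ inner}}\log\Big(\sum_{C\ni e}\beta_C\Big)-\frac\theta2\sum_Ch(C)\beta_C.$$

The objective is upper semicontinuous, finite at positive weights, and tends to $-\infty$ as the total weight grows. So a maximizer exists. At the maximizer, write $\omega'_e=\sum_{C\ni e}\beta_C>0$. The first-order conditions are

$$\sum_{e\in C,\ e\text{ inner}}\frac1{\omega'_e}\le\frac{\theta h(C)}2,\tag{3}$$

with equality when $\beta_C>0$. Multiplying by $\beta_C$ and summing gives $\sum_Ch(C)\beta_C=2s(s-1)/\theta$. So this part has cost at most $2s^{3/2}/\gamma$ and weight at most $2s/\gamma^2$.

Adding the three parts gives the two stated bounds.

**Validity.** Suppose $v$ is close, $\nu$ is stable under $v$, and $W_v(\nu)>W_v(\mu)$. Some move $C$ of $\nu$ then gains welfare under $v$. Since $v=\rho$ on $\mu$, this means

$$\sum_{e\in C}(v_e-\rho_e)>d(C).$$

If $d(C)\le\theta$, Lemma 5 gives a pair $e\in C$ with $v_e-\rho_e>d_e>0$. As $d_e^*\le\theta$, Part 1 gives $\omega_e(v_e-\rho_e)^2>1$. This contradicts closeness.

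If $d(C)>\theta$, then by (3) the inner pairs contribute at most $d(C)^2/2$ to $\sum_{e\in C}1/\omega_e$. By Part 2, the outer pair, if present, contributes at most the same amount. The Cauchy–Schwarz inequality gives

$$d(C)^2<\Big(\sum_{e\in C}\omega_e(v_e-\rho_e)^2\Big)\Big(\sum_{e\in C}\frac1{\omega_e}\Big)\le d(C)^2,$$

which is again a contradiction. □

Adding matchings to a plan only shrinks the set of close matrices. So both certificates remain valid for larger plans.

### 3.4 The Four Phases

Put $\lambda=\log T$, $\varepsilon=\lambda^{-1/4}$ and $\eta=\lambda^{-1/3}$. The schedule depends only on $M,K,T$, and all agents take part in every broadcast.

**Initialization.** After the setup of Section 3.2, the agents cycle through the arms without collisions and sample each pair $\lceil\lambda^{3/4}\rceil$ times. They round the empirical means to the nearest multiple of $\varepsilon$ and broadcast the result $\hat u$. The *provisional matching* is the optimal stable matching of $\hat u$, with ties broken by arm label. Each agent can compute it on her own and all earlier layers.

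**Certification.** There are $M$ windows of $\lceil\lambda^2\rceil$ steps. Window $p$ belongs to layer $S=S_p$, if that layer exists, and all other agents pull their provisional arms.

Let $B$ be the set of arms not provisionally assigned to earlier layers, and let $\mu$ be the provisional matching of $S$. Obtain $\rho$ from the layer's rows of $\hat u$ by adding $3\varepsilon$ to the pairs of $\mu$. Let $\gamma$ be the smallest difference between two entries in a row of $\rho$.

The layer *fails* at once if $\gamma<\lambda^{-1/16}$. The last layer also fails at once if $\mu$ does not maximize $W_\rho$ among matchings of $S$ into $B$. In these cases the layer plays $\mu$ throughout its window. Otherwise, for large $T$ we have $\gamma>3\varepsilon$, so $\mu$ is also the optimal stable matching of $\rho$.

A *probe* of $(i,k)$ is the matching that moves $i$ to $k$ and, if a member of $S$ holds $k$, moves that member to $\mu(i)$. The layer builds its plan as follows.

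- It gives weight 1 to the probe of each pair in $(S\times B)\setminus\mu$.
- If it is not last, it adds weight $1/d_e^2$ to the probe of each such pair $e$. These additions total at most $4|S|/\gamma^2$.
- If it is last, it adds the plan of Lemma 6.

A matching of weight $\alpha$ is played $\lceil4\alpha\lambda\rceil$ times, and $\mu$ fills the rest of the window. The total weight is $O_{M,K}(\lambda^{1/8})$. So for large $T$ the plan fits, and $\mu$ is played at least $\lambda^{3/2}$ times. None of these pulls is blocked, because earlier layers avoid $B$ and later layers lose to $S$.

Let $\tilde u$ be the empirical means from this window alone. The layer *passes* if $|\tilde u_e-\hat u_e|\le2\varepsilon$ for all $e\in S\times B$, and fails otherwise. After the last window, the outcomes are broadcast.

**Fallback.** An agent is *alarmed* if her layer or an earlier one failed. For $K\lceil\lambda^2\rceil$ steps, unalarmed agents pull their provisional arms. Alarmed agents cycle through the remaining arms without collisions. They can do so because they know all unalarmed agents and their arms. They then broadcast their new empirical means $\bar u$, rounded to the nearest multiple of $\eta$. Let $\bar\mu$ be the optimal stable matching of $\bar u$ between the alarmed agents and the remaining arms.

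**Exploitation.** Unalarmed agents keep their provisional arms. Alarmed layers other than the last play $\bar\mu$. If the last layer is alarmed, it plays a matching $m$, into the arms left by the others, that maximizes

$$W_{\bar u}(m)+2\eta\,|m\cap\bar\mu|.\tag{4}$$

### 3.5 Regret Analysis

**Theorem 2.** *There is a universal $C$ such that, for every profile, every $\Delta>0$ and all $T\ge T_0(M,K,\Delta)$, ML-CTC has*

$$Reg(T)\le C\,\Phi\log T$$

*on every instance with gap at least $\Delta$. The algorithm knows neither $\Delta$ nor the profile.*

**Dependence on $M$ and $K$.** Means lie in $[0,1]$, so $K\le2/\Delta$ and $\Phi=O(M/\Delta^2)$. The leading term of [1] thus improves by a factor of order at least $K$ under every profile. When $L=0$ and $\log K\le\sqrt M$, the coefficient is $\Theta(M^{3/2}/\Delta)$.

*Proof.* We first show that the final matching is good even when the rough estimates are wrong. We then bound the cost of reaching it.

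**Step 1: a high-probability event.** Consider a layer that runs its test, and let $n_e$ be the number of samples of $e$ in its window. These numbers are fixed once initialization is over. Put $Z_e=n_e(\tilde u_e-u_e)^2$. Hoeffding's inequality gives $\Pr(Z_e\ge z)\le2e^{-2z}$, so $\mathbb E e^{Z_e}\le3$. By independence and Markov's inequality,

$$\sum_{e\in S\times B}n_e(\tilde u_e-u_e)^2\le\lambda\tag{5}$$

fails with probability at most $3^{MK}/T$. Each entry of $\bar u$ has error above $\eta$ with probability at most $2e^{-\lambda^{4/3}/2}$.

Let $\mathcal H$ be the event that (5) holds for every tested layer and all entries of $\bar u$ have error at most $\eta$. Then $\Pr(\mathcal H^c)=O_{M,K}(1/T)$.

**Step 2: on $\mathcal H$, exploitation has nonpositive regret.** Suppose a layer passes. For $e\in\mu$ we have $n_e\ge\lambda^{3/2}$, so (5) gives $|\tilde u_e-u_e|\le\varepsilon$. Hence $|u_e-\rho_e|\le6\varepsilon$.

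Shift each row of $u$ by a constant to obtain $v$ with $v=\rho$ on $\mu$. This changes neither preferences nor welfare differences between the layer's matchings. For $e\notin\mu$, we have $|v_e-\rho_e|\le|u_e-\tilde u_e|+8\varepsilon$ and $n_e\ge4\lambda\omega_e$. By (5) and the triangle inequality,

$$\Big(\sum_{e\notin\mu}\omega_e(v_e-\rho_e)^2\Big)^{1/2}\le\frac12+8\varepsilon\Big(\sum_{e\notin\mu}\omega_e\Big)^{1/2}=\frac12+O_{M,K}(\lambda^{-3/16})<1.$$

So $v$ is close to $\rho$. By Lemma 4 and induction over layers, each unalarmed layer other than the last plays its part of $\mu^*$. If the last layer is unalarmed, Lemma 6 shows that its welfare is at least its welfare in $\mu^*$.

For alarmed agents, $\eta<\Delta/2$ implies that $\bar\mu$ agrees with $\mu^*$. Suppose the maximizer of (4) differs from $\bar\mu$ on $j$ agents. Its estimated gain is at least $2\eta j$, so its true gain is nonnegative. This proves the claim. We also note that its true welfare is within $4M\eta$ of the best available to the last layer.

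**Step 3: the cost of certification.** Let $\mathcal G$ be the event that all entries of $\hat u$ and $\tilde u$ have error at most $\varepsilon$. Every tested pair has at least $4\lambda$ samples. So Hoeffding's inequality gives $\Pr(\mathcal G^c)=O_{M,K}(e^{-\sqrt\lambda/2})$.

On $\mathcal G$, for large $T$, the provisional matching is $\mu^*$. Every layer has $\gamma\ge\Delta-5\varepsilon\ge\Delta/2\ge\lambda^{-1/16}$, and every test that is run is passed. If a matching $m$ of the last layer differs from $\mu$ on $j$ agents, then

$$W_\rho(\mu)-W_\rho(m)\ge W_u(\mu)-W_u(m)+j\varepsilon.\tag{6}$$

There are two cases on $\mathcal G\cap\mathcal H$.

*No layer fails.* The agents play $\mu^*$ except during initialization, broadcasts and plans. A probe affects at most two agents, so it costs at most 2. By (6), a move $C$ costs at most $d(C)$. The plans therefore cost at most

$$4\lambda\left(2MK+\frac{32L}{\Delta^2}+\frac{8\big(M^{3/2}+M(1+\log K)\big)}{\Delta}\right)+O_{M,K}(1).$$

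Since $K\le2/\Delta$, this is $O(\Phi\lambda)+O_{M,K}(1)$.

*The last layer fails because $\mu$ does not maximize $W_\rho$.* By (6), some matching of this layer exceeds $\mu$ in true welfare by more than $\varepsilon$. By Step 2, each exploitation step then has regret at most $-\varepsilon+4M\eta\le-\varepsilon/2$. Only $O_{M,K}(\lambda^2)$ steps precede exploitation. The total regret is therefore negative for large $T$.

**Step 4: summing.** Initialization and broadcasts cost $O_{M,K}(\lambda^{3/4})$. On $\mathcal H\setminus\mathcal G$ the regret is at most $O_{M,K}(\lambda^2)$ by Step 2, so this event contributes $o(1)$. The event $\mathcal H^c$ contributes $O_{M,K}(1)$. Thus $Reg(T)\le O(\Phi\lambda)+O_{M,K}(\lambda^{3/4})$, which proves the theorem. □

## 4 Further Discussion on Possible Improvements

**Convergence to the stable matching.** ML-ETC commits to $\mu^*$ itself. Call an algorithm *stabilizing* if, on every instance with gap at least $\Delta$, the expected number of steps with $m_t\ne\mu^*$ is at most $\sqrt T$. Within this class, the leading term of [1] can be improved by exactly a factor of order $K$.

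**Proposition 1.** *For every profile, $0<\Delta\le1/(20K)$ and $T\ge T_0(M,K,\Delta)$, the minimax regret of stabilizing algorithms is $\Theta(M\log T/\Delta^2)$.*

*Proof.* For the upper bound, run ML-CTC and treat the last layer like all the others. On $\mathcal H$ it commits to $\mu^*$ after $O_{M,K}(\lambda^2)$ steps, so it is stabilizing. On $\mathcal G$ no layer fails, and Steps 3 and 4 give regret $O(M\lambda/\Delta^2)$.

The lower bound is the argument of [6, 8]. Label the agents so that agent $M$ is last on arm $M$. Take $u_{ii}=1/2$ for all $i$, $u_{iM}=1/2-\Delta$ for $i<M$, and default means elsewhere. Raising one $u_{iM}$ by $2\Delta$ makes the identity matching unstable. Apply Lemma 1 to the property that $m_t$ is not the identity. This gives $N_{iM}\ge\log T/(64\Delta^2)$ for every $i<M$, and each such step costs at least $1/5$. □

**Moderate horizons.** Our results determine the coefficient of $\log T$. The threshold $T_0$ in Theorem 2 is very large, and we claim no advantage over ML-ETC at practical horizons. We also do not bound the computation needed for Lemma 6.

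**Other assumptions.** Theorem 2 uses the gap between all pairs of arms, as defined in [1], and independence of rewards across agents. We do not address correlated rewards, or a gap imposed only on each agent's best arms.

## References

[1] Y. Zhang, S. Wang, Z. Fang. Matching in multi-arm bandit with collision. NeurIPS, 2022.

[2] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.

[3] F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. SODA, 2023.

[4] F. Kong, Z. Wang, S. Li. Improved analysis for bandit learning in matching markets. NeurIPS, 2024.

[5] Z. Wang, S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758.

[6] A. Sankararaman, S. Basu, K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. AISTATS, 2021.

[7] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926.

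[8] L. Xu, G. Ma, P. Weng, Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.

[9] R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

[10] R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.

[11] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[12] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[13] D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[14] A. Erdil, H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. American Economic Review, 2008.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

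[16] T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization, 1997.
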